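# The exact worst-case risk of likelihood-based smoothing parameter selection for penalized splines

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed smooth regression function, the restricted maximum likelihood estimator of the spline smoothing parameter is stable but undersmooths, and raising the penalty order $q$ has been suggested as a remedy. This article determines how far that approach can go, for equidistant design, Gaussian errors and sufficiently many knots. The maximal risk of the likelihood-tuned penalized spline over a Sobolev ball of integer smoothness at most $q$ is found, including its asymptotic constant. When the smoothness equals $q$, it exceeds the minimax risk by an explicit factor, which is 4.12 for cubic splines and grows like $2q$. The loss is caused by oversmoothing. No choice among the integer orders up to $n^{o(1)}$ reduces this factor, even if it is made by an oracle. A sharp oracle inequality for the loss due to oversmoothing is also proved.

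*Keywords:* Maximum likelihood; Oracle inequality; Penalty order; Pinsker's constant.

## 1 Introduction

The smoothing parameter of a spline estimator is usually chosen in one of two ways. One minimizes an estimate of the average mean squared error, such as Mallows' $C_p$, or one treats the regression function as a Gaussian process and maximizes the restricted likelihood. The second method is valued for its stability (Efron, 2001; Kou, 2003). Its known weakness is that it undersmooths sufficiently smooth functions (Wahba, 1985; Lukas, 1995).

Krivobokova (2013) carried this comparison over to penalized splines. She found that, for a fixed function, the variance constant of the likelihood estimator decreases with the penalty order $q$, while that of $C_p$ increases. She therefore suggested removing the undersmoothing by a larger, possibly data-driven, order, so as to outperform $C_p$. Serra and Krivobokova (2017) developed this idea, and estimation of the order goes back to Stein (1993).

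For the first method, the risk over a Sobolev ball is well understood. The asymptotic minimax risk is known exactly (Pinsker, 1980; Speckman, 1985; Nussbaum, 1985). A cubic smoothing spline with the best smoothing parameter exceeds it by 8.3% (Carter et al., 1992), and $C_p$ mimics the best parameter (Li, 1986; Kneip, 1994). For the likelihood method, the closest results are those of Szabó et al. (2013) and Serra and Krivobokova (2017), who obtain optimal rates over ranges of smoothness classes. The constant in the maximal risk does not appear to be known.

In this article that constant is obtained. For cubic splines and twice differentiable functions, the maximal risk is 4.12 times the minimax risk, and larger orders make matters worse. In the worst case the likelihood discards a clearly detectable part of the signal. It is then shown that selecting the order cannot repair this, and the largest possible loss from oversmoothing is determined.

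Some of the tools are borrowed. The analysis of the expected likelihood in the Demmler–Reinsch basis follows Wahba (1985), and monotone weights are used to control the noise as in Li (1986) and Kneip (1994). Functions with widely separated frequency components were used to mislead empirical Bayes procedures by Szabó et al. (2015).

Section 2 introduces the model and assumptions. Section 3 treats a fixed penalty order, Section 4 treats the choice of the order, and Section 5 concludes. All proofs are in the Appendix.

## 2 Penalized splines

Consider the model
$$Y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$
For an integer $q\ge1$, let $\mathcal S$ be the space of splines of degree $2q-1$ on $[0,1]$ with $k$ equidistant inner knots. The penalized spline of order $q$ solves
$$\min_{v\in\mathcal S}\Big[\frac1n\sum_{i=1}^n\{Y_i-v(x_i)\}^2+\lambda\int_0^1\{v^{(q)}(x)\}^2dx\Big]. \tag{2}$$
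Its fitted values are $\boldsymbol S_\lambda\boldsymbol Y$. The value $\lambda=\infty$ is allowed and gives the least squares polynomial of degree $q-1$. With $\boldsymbol f=\{f(x_1),\dots,f(x_n)\}^\top$, the loss and the risk are
$$A_n(\lambda)=n^{-1}\|\boldsymbol S_\lambda\boldsymbol Y-\boldsymbol f\|^2,\qquad \bar A_n(\lambda)=\mathrm E_f\{A_n(\lambda)\}.$$
The oracle parameter $\lambda_f$ minimizes $\bar A_n$.

The likelihood estimator $\widehat\lambda_r$ is a minimizer over $(0,\infty]$ of
$$(n-q)\log\boldsymbol Y^\top(\boldsymbol I-\boldsymbol S_\lambda)\boldsymbol Y-\log|\boldsymbol I-\boldsymbol S_\lambda|_+, \tag{3}$$
where $|\cdot|_+$ is the product of the nonzero eigenvalues. Up to an additive constant, (3) is the profile criterion $-2l_p$ of Krivobokova (2013). The estimator solves
$$\boldsymbol Y^\top(\boldsymbol S_\lambda-\boldsymbol S_\lambda^2)\boldsymbol Y=\boldsymbol Y^\top(\boldsymbol I-\boldsymbol S_\lambda)\boldsymbol Y\,\frac{\mathrm{tr}(\boldsymbol S_\lambda)-q}{n-q}, \tag{4}$$
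which holds trivially at $\lambda=\infty$.

For an integer $\beta\ge1$ and $M>0$, let $W^\beta(M)$ be the set of functions in the Sobolev space $W^\beta[0,1]$ with $\int_0^1\{f^{(\beta)}\}^2\le M$. Risks are compared with Pinsker's asymptotic minimax risk for this ball,
$$\mathcal R_n=P_\beta\,M^{\frac1{2\beta+1}}\Big(\frac{\sigma^2}n\Big)^{\frac{2\beta}{2\beta+1}},\qquad P_\beta=(2\beta+1)^{\frac1{2\beta+1}}\Big\{\frac{\beta}{\pi(\beta+1)}\Big\}^{\frac{2\beta}{2\beta+1}}. \tag{5}$$
The following assumptions are used.

**(A1)** The design is $x_i=(2i-1)/(2n)$, and the errors are independent $\mathcal N(0,\sigma^2)$ with unknown $\sigma^2>0$.

**(A2)** The number of knots satisfies $k\asymp n^\nu$ for some $\nu\in(1/(2\beta+1),1)$.

For $\beta=q$, assumption (A2) is weaker than the condition $\nu>1/(2q)$ of Krivobokova (2013). Throughout, $a=1/(2q)$ and $\mathrm{sinc}(x)=\sin(x)/x$.

## 3 Risk of the likelihood estimator

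### 3.1 Maximal risk over a Sobolev ball

For a frequency $w\ge0$ and a cut-off $t>0$, define
$$s_t(w)=\frac1{1+(w/t)^{2q}},\qquad u_t(w)=1-s_t(w),\qquad \gamma_q=\frac{1-a}{\sin(\pi a)}=\frac{2q-1}{\pi\,\mathrm{sinc}(\pi a)}.$$
Let $m(q,\beta)$ be the supremum of the total mass $|\mu|$ over all measures $\mu$ on $(0,\infty)$ with
$$\int w^{2\beta}d\mu\le1\qquad\text{and}\qquad\int s_t\,d\mu\le\gamma_qt\quad\text{for all }t>0. \tag{6}$$
Here $\mu$ describes how the energy of a signal is spread over frequencies. The first condition places the signal in the ball. The second says that, at every cut-off, fitting the signal gains less likelihood than it costs.

**Theorem 1** *Let $1\le\beta\le q$ be integers and let (A1) and (A2) hold. Then*
$$\lim_{n\to\infty}\ \sup_{f\in W^\beta(M)}\frac{\mathrm E_f\{A_n(\widehat\lambda_r)\}}{\mathcal R_n}=C(q,\beta):=\frac{m(q,\beta)}{P_\beta}.$$
*For $\beta=q$,*
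$$C(q,q)=\left[\frac{2q-1}{2q+1}\left\{\frac{\pi(q+1)}{q\sin(\pi a)}\right\}^{2q}\right]^{1/(2q+1)}.$$
*For $\beta<q$, with $C_0(q,\beta)=\{(2q-1)(\beta+1)/\beta\}^{2\beta/(2\beta+1)}$,*
$$1\le\frac{C(q,\beta)}{C_0(q,\beta)}\le\left\{\mathrm{sinc}(\pi\beta/q)\,\mathrm{sinc}^{2\beta}(\pi a)\right\}^{-1/(2\beta+1)}.$$

Thus $C(q,q)\sim2q$ as $q\to\infty$. For fixed $\beta$, the constant equals $C_0(q,\beta)\{1+O(q^{-2})\}$ and grows without bound. For the order $q=6$ used in the data example of Krivobokova (2013), one finds $9.4<C(6,2)<9.9$.

The least favourable functions for $\beta=q$ are short bursts of oscillation, which the likelihood smooths away entirely. They change with $n$, and so cannot be seen in asymptotics for a fixed $f\in W^q[0,1]$. At a fixed function on the boundary of the ball, the likelihood oracle in Theorem 1 of Krivobokova (2013) has a risk of only $0.87\,\mathcal R_n$ for $q=2$.

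The likelihood may have several local maxima, and one could hope that a different one performs well. The next theorem excludes this.

**Theorem 2** *Under the assumptions of Theorem 1, let $\Lambda$ be the set of all solutions of (4) in $(0,\infty]$. Then*
$$\liminf_{n\to\infty}\ \sup_{f\in W^\beta(M)}\frac{\mathrm E_f\{\inf_{\lambda\in\Lambda}A_n(\lambda)\}}{\mathcal R_n}\ge C_0(q,\beta).$$

The example behind this bound is a narrow peak with a flat spectrum. If the squared Demmler–Reinsch coefficients are on average below $(2q-1)\sigma^2$, the estimating equation treats them as noise.

| $q$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Oracle $\lambda_f$, upper bound | 1.12 | 1.08 | 1.07 | 1.05 |
| Likelihood estimator, $C(q,q)$ | 2.36 | 4.12 | 5.89 | 7.70 |
| Best solution of (4), lower bound $C_0(q,q)$ | 1.59 | 3.33 | 5.08 | 6.88 |

Table 1: Asymptotic maximal risk over $W^q(M)$, divided by $\mathcal R_n$.

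The first row of Table 1 is $\min_t(t^{-2q}/4+a\gamma_qt)/P_q$, which for $q=2$ is the constant of Carter et al. (1992). For penalized splines it follows from $u_t^2\le(w/t)^{2q}/4$, together with (10) and Lemma 1 in the Appendix.

### 3.2 Comparison with the oracle

The loss from undersmoothing is unbounded (Wahba, 1985; Krivobokova, 2013). The loss from oversmoothing, in contrast, has a sharp bound that requires no differentiability of $f$. Let $r$ be the unique solution in $(1,2)$ of $\{a+(1-a)r\}^3=2r^{1-a}$, and define
$$\kappa_q=\left[\frac{a^2}{\{a+(1-a)r\}^2}+a(1-a)r^a\right]^{-1}. \tag{7}$$

**Theorem 3** *Let (A1) hold, $k\asymp n^\nu$ with $\nu\in(0,1)$, and $\lambda_nk^{2q}\to\infty$. Let $\mathcal F$ be an equicontinuous set of functions on $[0,1]$ and let $\varepsilon>0$. For all large $n$ and every $f\in\mathcal F$, with probability at least $1-n^{-4}$,*
$$A_n(\widehat\lambda_r)\le(\kappa_q+\varepsilon)\,\bar A_n(\lambda)+\frac{\sigma^2\log^2n}{n}\qquad\text{for all }\lambda\in[\lambda_n,\widehat\lambda_r].$$
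*Moreover, $2q<\kappa_q\le2q+2/7$.*

In particular, the bound holds with $\lambda=\lambda_f$ whenever $\lambda_n\le\lambda_f\le\widehat\lambda_r$. The first values are $\kappa_1=2.16$, $\kappa_2=4.16$ and $\kappa_3=6.16$. Theorem 5 below shows that $\kappa_q$ cannot be lowered, even for a single fixed function.

## 4 Choice of the penalty order

The order is now shown as an index, and the same knots are used for all orders. Let $Q_n\ge\beta$ be integers with $Q_n=n^{o(1)}$, for instance of order $\log n$. The following bounds concern the best order in hindsight. They therefore apply to every data-driven choice from $\{1,\dots,Q_n\}$, including the criterion $|R^*(q)|$ of Krivobokova (2013) restricted to this range.

**Theorem 4** *Let $\beta\ge1$ be an integer and let (A1) and (A2) hold. Then*
$$\lim_{n\to\infty}\ \sup_{f\in W^\beta(M)}\frac{\mathrm E_f\{\min_{q\le Q_n}A_{n,q}(\widehat\lambda_{r,q})\}}{\mathcal R_n}=C(\beta,\beta).$$

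Hence an oracle for the order has the same asymptotic maximal risk as the fixed order $q=\beta$. A single signal defeats all orders at once: the lower ones spend too many degrees of freedom on its smooth part, and the others miss its oscillation. The same happens for a function that does not depend on $n$.

**Theorem 5** *Under the assumptions of Theorem 4, for every $\varepsilon>0$ there are a continuous function $f$, belonging to $W^s[0,1]$ for all $s<\beta$, and a sequence of sample sizes along which*
$$P_f\Big\{\min_{q\le Q_n}A_{n,q}(\widehat\lambda_{r,q})\ge(\kappa_\beta-\varepsilon)\,\bar A_{n,\beta}(\lambda_n^*)\Big\}\to1.$$
*Here $\lambda_n^*$ is a deterministic sequence with $\lambda_n^*k^{2\beta}\to\infty$ and $P_f(\lambda_n^*<\widehat\lambda_{r,\beta})\to1$.*

The statement remains true with $\lambda_n^*$ replaced by the oracle $\lambda_f$ of order $\beta$ in the display. For $\beta=3$, the function satisfies the usual smoothness assumption for cubic splines. Yet, for infinitely many $n$, every likelihood-tuned spline of order at most $Q_n$ has, with high probability, more than six times the error of the best quintic spline.

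## 5 Conclusion

Raising the penalty order makes the likelihood estimator more stable, but it also increases the amount of signal that can be mistaken for noise. For equidistant design and Gaussian errors, this price has been determined exactly. It is about $2q$ relative to the minimax risk on $W^q(M)$, and about $2q$ relative to the oracle when the likelihood oversmooths. Choosing among the integer orders up to $n^{o(1)}$ does not remove it. For $\beta<q$ the constant is given by the extremal problem (6) and two-sided bounds, and a closed form remains open.

## Appendix. Technical details

### A.1 Preliminaries

By scale equivariance, take $\sigma=1$. Write $L=\log n$ and $\|g\|_n^2=n^{-1}\sum_ig(x_i)^2$. The symbol $\|\cdot\|$ is the $L_2[0,1]$ norm for functions and the Euclidean norm for vectors. Bold letters denote values at the design points, and $c,C$ are positive constants. The order $q$ is fixed, unless it is stated that $q=n^{o(1)}$; in that case constants do not depend on $q$.

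Put $t=\lambda^{-1/(2q)}$ and $\widehat t=\widehat\lambda_r^{-1/(2q)}$, and write $\boldsymbol S_t$ for $\boldsymbol S_\lambda$. In the Demmler–Reinsch basis, completed to an orthonormal basis of $\mathbb R^n$, this matrix is diagonal with entries $s_t(w_i)$, where
$$0=w_1=\dots=w_q<w_{q+1}\le\dots\le w_d<\infty=w_{d+1}=\dots=w_n,\qquad d=k+2q.$$
The finite $w_i^{2q}$ are the eigenvalues of $\|v^{(q)}\|^2$ relative to $\|v\|_n^2$ on $\mathcal S$. For $t=0$, let $s_0(w)=1\{w=0\}$. Let $b_i$ and $e_i$ be the coordinates of $\boldsymbol f$ and of the errors, and define
$$N(t)=\#\{i:w_i\le t\},\qquad T(t)=\sum_is_t(w_i),\qquad V(t)=\sum_is_t(w_i)^2,$$
$$D(t)=\sum_{i>q}\log\{1+(t/w_i)^{2q}\},\qquad \Gamma(t)=D(t)-T(t)+q,$$
$$H(t)=\sum_ib_i^2u_t(w_i),\qquad B(t)=\sum_ib_i^2u_t(w_i)^2.$$
Then $n\bar A_n=B+V$, the second term of (3) is $D$, and
$$H(t)=n\min_{v\in\mathcal S}\{\|f-v\|_n^2+t^{-2q}\|v^{(q)}\|^2\}. \tag{8}$$
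Both $H^{1/2}$ and $B^{1/2}$ are seminorms in $f$ and are nonincreasing in $t$. The notation $H_h$ means that $f$ is replaced by $h$.

Three elementary facts about $g\in W^q[0,1]$ are needed. First, by Taylor's formula, $g$ is within uniform distance $\|g^{(q)}\|$ of a polynomial of degree less than $q$.

Second, the $q$th differences of $\boldsymbol g$ are $n^{-q}$ times averages of $g^{(q)}$ against B-spline densities whose sum is at most $n$. By Jensen's inequality,
$$\|\Delta^q\boldsymbol g\|^2\le n^{1-2q}\|g^{(q)}\|^2. \tag{9}$$

Third, let $\mathcal Ig\in\mathcal S$ interpolate $g$ at the knots and match its first $q-1$ derivatives at both endpoints. Integration by parts shows that $(g-\mathcal Ig)^{(q)}$ is orthogonal to $(\mathcal Ig)^{(q)}$. Divide $[0,1]$ into blocks $J$ of between $q$ and $2q$ knot intervals. On each block, Rolle's theorem gives $|g-\mathcal Ig|\le|J|^{q-1/2}\|(g-\mathcal Ig)^{(q)}\|_{L_2(J)}$, and there are at most $2n|J|$ design points. Hence
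$$\|(\mathcal Ig)^{(q)}\|\le\|g^{(q)}\|,\qquad\|g-\mathcal Ig\|_n\le\sqrt2\,(2q/k)^q\|g^{(q)}\|. \tag{10}$$

**Lemma 1** *If $q=n^{o(1)}$, then $N(t)\ge t/(2\pi)-1$ for $t\le k/(3q)$, and for all $t\geq 0$*
$$T(t)\le q+Ct,\quad D(t)\le Cqt,\quad \min(t,k/q)\le CV(t),\quad T(t)\le CqV(t).$$
*If $q$ is fixed, then also $T\le C(1+\Gamma)$ and $\min(t,k)\le C\{1+\Gamma(t)\}$. Furthermore, for $t\to\infty$ with $t=o(k)$,*
$$V(t)/t\to a\gamma_q,\qquad\Gamma(t)/t\to\gamma_q.$$

**Proof of Lemma 1**

Eigenfunctions with index above $q$ are orthogonal to the polynomials of degree less than $q$. Taylor's formula therefore gives $w_{q+1}\ge1$.

On the span of the first $N(t)$ eigenfunctions, (9) gives $\|\Delta^q\boldsymbol v\|\le(t/n)^q\|\boldsymbol v\|$. On a subspace of codimension at most $q$, the $q$ differences that wrap around cyclically vanish. There $\|\Delta^q\boldsymbol v\|^2$ agrees with the circulant form with eigenvalues $\{2\sin(\pi j/n)\}^{2q}$. By the min-max principle,
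$$N(t)\le q+1+(2n/\pi)\arcsin\min\{1,t/(2n)\}\le q+1+t/2 .$$

Next, let $g$ be a trigonometric polynomial with frequencies $|2\pi j|\le t\le k/(6q)$. Then $\|g\|_n=\|g\|$, and (10) gives $\|\mathcal Ig\|_n\ge(1-3qt/k)\|g\|$ and $\|(\mathcal Ig)^{(q)}\|\le t^q\|g\|$. Hence
$$N\{t/(1-3qt/k)\}\ge t/\pi-1 .$$

The stated inequalities follow from these bounds and the relations
$$s_t(w)\le\min\{1,(t/w)^2\},\qquad T\le d,\qquad V\ge\max(q,N/4),$$
$$tD'(t)=2q\{T(t)-q\},\qquad \Gamma\ge(\log2-1/2)(N-q).$$
For fixed $q$, $t\to\infty$ and $t=o(k)$, the two bounds on $N$ give $N(tx)/t\to x/\pi$ for every $x>0$. By dominated convergence,
$$\frac{T(t)}t\to\frac1\pi\int_0^\infty s_1=\frac a{\sin\pi a},\qquad\frac{V(t)}t\to\frac1\pi\int_0^\infty s_1^2=a\gamma_q,\qquad\frac{D(t)}t\to\frac1{\sin\pi a}.$$
This proves the lemma. □

**Lemma 2** *There is an event $\Omega$ of probability at least $1-n^{-4}$ on which the following hold for all $t\ge0$, with absolute constants and $\delta=\{L(H+T)\}^{1/2}+L$:*
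$$\boldsymbol Y^\top(\boldsymbol I-\boldsymbol S_t)\boldsymbol Y=\|\boldsymbol\epsilon\|^2+H-T+O(\delta), \tag{11}$$
$$\boldsymbol Y^\top(\boldsymbol S_t-\boldsymbol S_t^2)\boldsymbol Y=H-B+T-V+O(\delta), \tag{12}$$
$$nA_n=B+V+O(\delta),\qquad\|\boldsymbol S_t\boldsymbol\epsilon\|^2=O(T+L). \tag{13}$$

**Proof of Lemma 2**

Let $\Omega$ be the event that, for all $j\le n$,
$$\Big|\sum_{i\le j}(e_i^2-1)\Big|\le C(\sqrt{jL}+L),\qquad\Big|\sum_{i\ge j}b_ie_i\Big|\le C\Big(L\sum_{i\ge j}b_i^2\Big)^{1/2}.$$
Gaussian and chi-squared tail bounds give the stated probability for large $C$. For $l=1,2$, the sequence $s_t(w_i)^l$ is a mixture of indicators of initial segments, and $u_t(w_i)^l$ is a mixture of indicators of terminal segments. By Jensen's inequality,
$$\Big|\sum_is_t(w_i)^l(e_i^2-1)\Big|\le C(\sqrt{LT}+L),\qquad\Big|\sum_iu_t(w_i)^lb_ie_i\Big|\le C\sqrt{LH}.$$
Expanding the squares and using $s_tu_t=u_t-u_t^2=s_t-s_t^2$ proves the lemma. □

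Below, $f$ may depend on $n$, and a limit holds "on $\Omega$" if it holds for every sequence of outcomes in $\Omega$. Such statements are therefore uniform, and one may argue along subsequences. Put $\widehat\sigma^2=\boldsymbol Y^\top(\boldsymbol I-\boldsymbol S_{\widehat t})\boldsymbol Y/(n-q)$. Minimality in (3) and $\log x\ge1-1/x$ give, for all $t\ge0$,
$$\boldsymbol Y^\top(\boldsymbol I-\boldsymbol S_{\widehat t})\boldsymbol Y+\widehat\sigma^2D(\widehat t)\le\boldsymbol Y^\top(\boldsymbol I-\boldsymbol S_t)\boldsymbol Y+\widehat\sigma^2D(t). \tag{14}$$

**Lemma 3** *Suppose that $q=n^{o(1)}$ and $H(t_1)+D(t_1)=o(n)$ for some sequence $t_1$. Then $\widehat\sigma^2\to1$ on $\Omega$. If $q$ is fixed, then on $\Omega$*
$$nA_n(\widehat\lambda_r)=H(\widehat t)+o\{H(\widehat t)+L^2\},\qquad H(\widehat t)-B(\widehat t)=V(\widehat t)+o\{H(\widehat t)+L^2\}, \tag{15}$$
*and, uniformly in $t\ge0$,*
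$$H(\widehat t)+\Gamma(\widehat t)\le\{1+o(1)\}\{H(t)+\Gamma(t)\}+o(L^2). \tag{16}$$

For fixed $q$, the hypothesis holds with $t_1=L$ for every equicontinuous sequence of functions. To see this, approximate $f-f(0)$ uniformly by a Bernstein polynomial of fixed degree and use (8) and (10).

**Proof of Lemma 3**

On $\Omega$, $(n-q)\widehat\sigma^2\ge\sum_{i>d}(b_i+e_i)^2\ge n-o(n)$. Comparing (3) at $\widehat t$ and $t_1$ and using (11) gives $\widehat\sigma^2\le1+o(1)$.

Let $q$ be fixed, and note that $\delta=o(H+T+L^2)$ uniformly in $t$. By (4), (12) and $T\le CV$,
$$H-B=V+o(H+V+L^2)\qquad\text{at }t=\widehat t.$$
Thus $V(\widehat t)=O\{H(\widehat t)+L^2\}$, and (15) follows from (13). Finally, insert (11) into (14). Since $T+D\le C(1+\Gamma)$, all error terms, including $(\widehat\sigma^2-1)D$, are $o(H+\Gamma+L^2)$ at their respective arguments. This gives (16). □

### A.2 Proofs

Put $\omega=(nM)^{1/(2\beta+1)}$, so that $n\mathcal R_n=P_\beta\omega$ and $\omega=o(k)$. The first lemma transfers the Sobolev constraint to $H$.

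**Lemma 4** *Let $\beta\le q$. For every $n$ and $f\in W^\beta(M)$, there is a measure $\Phi$ on $(0,\infty)$ with $\int w^{2\beta}d\Phi\le1$ such that, for each fixed $t>0$ and uniformly in $f$,*
$$H(t\omega)/\omega\le\int u_t\,d\Phi+o(1)\le t^{-2\beta}+o(1).$$

**Proof of Lemma 4**

Extend $h=f^{(\beta)}$ by zero to $\mathbb R$, and let $\widehat h$ be its Fourier transform. The measure $\Phi_0(dw)=\pi^{-1}w^{-2\beta}|\widehat h(w)|^2dw$ on $(0,\infty)$ satisfies $\int w^{2\beta}d\Phi_0\le M$.

For $x=t\omega$, let $\eta$ have Fourier transform $u_x(|w|)(\mathrm iw)^{-\beta}\widehat h(w)$, and put $g=f-\eta$ on $[0,1]$. Then $g^{(\beta)}$ is the restriction of the function with transform $s_x(|w|)\widehat h(w)$. By Plancherel's theorem,
$$\|\eta\|^2+x^{-2q}\|g^{(q)}\|^2\le\int(u_x^2+s_xu_x)\,d\Phi_0=\int u_x\,d\Phi_0\le Mx^{-2\beta},$$
and $\|\eta'\|^2\le Mx^{2-2\beta}$. Take $v=\mathcal Ig$ in (8), and use (10) and $\|\eta\|_n^2\le\|\eta\|^2+2\|\eta\|\|\eta'\|/n$. This yields
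$$H(x)/n\le\int u_x\,d\Phi_0+CMx^{1-2\beta}/k.$$
Let $\Phi$ be $n/\omega$ times the image of $\Phi_0$ under $w\mapsto w/\omega$. □

Call a measure $\mu$ on $(0,\infty)$ *smooth* if it has density $\widehat\varphi^{\,2}/\pi$, where $\widehat\varphi$ is real, even, infinitely differentiable and compactly supported away from zero. Its inverse Fourier transform $\varphi$ is a Schwartz function, and $\int_{\mathbb R}\{\varphi^{(l)}\}^2=\int w^{2l}d\mu$. For any Schwartz function $\chi$, write
$$[\chi](x)=n^{-1/2}\omega\,\chi\{\omega(x-1/2)\},\qquad g_n=[\varphi].$$
If $\int w^{2\beta}d\mu\le1$, then $g_n\in W^\beta(M)$. The next two lemmas hold for any $\omega=n^{1/(2\beta+1)+o(1)}$.

**Lemma 5** *Let $\mu$ be smooth and $f=g_n$. Then $\|\boldsymbol f\|^2/\omega\to|\mu|$ and, for any fixed order and locally uniformly in $t>0$,*
$$H(t\omega)/\omega\to\int u_t\,d\mu,\qquad B(t\omega)/\omega\to\int u_t^2\,d\mu .$$

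**Proof of Lemma 5**

The first limit is a Riemann sum. Let $\psi$ have Fourier transform $s_t(|w|)\widehat\varphi(w)$, so that $\varphi-\psi=(-1)^qt^{-2q}\psi^{(2q)}$. Taking $v=\mathcal I[\psi]$ in (8) and using (10) gives $\limsup H(t\omega)/\omega\le\int u_t\,d\mu$.

For the converse, let $\boldsymbol y\in\mathbb R^{n-q}$ and $\boldsymbol z=(\Delta^q)^\top\boldsymbol y$. For every $\boldsymbol v$,
$$\|\boldsymbol f-\boldsymbol v\|^2\ge2\boldsymbol z^\top(\boldsymbol f-\boldsymbol v)-\|\boldsymbol z\|^2,\qquad\Big(\frac n{t\omega}\Big)^{2q}\|\Delta^q\boldsymbol v\|^2\ge2\boldsymbol z^\top\boldsymbol v-\Big(\frac{t\omega}n\Big)^{2q}\|\boldsymbol y\|^2.$$
Adding these inequalities and using (8) and (9) shows that
$$H(t\omega)\ge2\boldsymbol z^\top\boldsymbol f-\|\boldsymbol z\|^2-(t\omega/n)^{2q}\|\boldsymbol y\|^2.$$
Choose $y_i=(n/\omega)^qt^{-2q}[\psi^{(q)}](x_i)$. By Taylor's formula and the rapid decay of $\psi$ and its derivatives, $\boldsymbol z$ is within $o(\omega^{1/2})$ of the vector of values of $[\varphi-\psi]$. The lower bound, divided by $\omega$, therefore tends to
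$$\int(2u_t-u_t^2-s_tu_t)\,d\mu=\int u_t\,d\mu.$$

By uniqueness of the Stieltjes transform, $\omega^{-1}\sum_ib_i^2\delta_{w_i/\omega}$ converges weakly to $\mu$ on $[0,\infty]$. This gives the limit of $B$. Local uniformity follows from monotonicity in $t$. □

**Lemma 6** *Let $\mu$ be smooth and $f=g_n+h$, where $H_h(t\omega/q)=o(\omega)$ for every $t>0$. Suppose that either*

*(i) $q$ is fixed and $\int s_t\,d\mu<\gamma_qt$ for all $t>0$, or*

*(ii) $q\to\infty$ and $q=n^{o(1)}$.*

*Then $\liminf nA_n(\widehat\lambda_r)/\omega\ge|\mu|$ on $\Omega$. In case (i), also $\widehat t=o(\omega)$.*

**Proof of Lemma 6**

(i) Since $B_h\le H_h$, the limits of $H$ and $B$ in Lemma 5 hold for $f$. Applying (16) with $t=\varepsilon\omega$ and letting $\varepsilon\to0$ gives
$$\limsup\{H(\widehat t)+\Gamma(\widehat t)\}/\omega\le|\mu|.$$
Thus $\widehat t=O(\omega)$ by Lemma 1. A limit point $t_0>0$ of $\widehat t/\omega$ would satisfy $\int u_{t_0}d\mu+\gamma_qt_0\le|\mu|$, contrary to the assumption. Hence $\widehat t=o(\omega)$, and $H(\widehat t)\ge H(\varepsilon\omega)$ eventually, for every $\varepsilon>0$. The claim follows from (15).

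(ii) At $t_1=\omega/q$, both $H$ and $D$ are $O(\omega)$, so $\widehat\sigma^2\to1$. If $\widehat t/\omega\to\infty$, then $V(\widehat t)/\omega\to\infty$ and $\delta(\widehat t)=o\{V(\widehat t)\}$ by Lemma 1, and (13) proves the claim.

So assume $\widehat t=O(\omega)$. If $\widehat t\ge t_1$, then (11) and (14) give $D(\widehat t)=O(\omega)$. Since $D(t)\ge2q\log2\,\{N(t/2)-q\}$, Lemma 1 shows that in either case $\widehat t\le t_2:=C\omega/q$. By (13), $\|\boldsymbol S_{\widehat t}\,\boldsymbol\epsilon\|^2=o(\omega)$. Hence
$$\{nA_n(\widehat\lambda_r)\}^{1/2}\ge B(t_2)^{1/2}-o(\omega^{1/2})\ge\|\boldsymbol g_n\|-\|\boldsymbol S_{t_2}\boldsymbol g_n\|-o(\omega^{1/2}).$$

It remains to show that $\boldsymbol v=\boldsymbol S_{t_2}\boldsymbol g_n$ has norm $o(\omega^{1/2})$. Let $\ell=\lceil q^{2/3}n/\omega\rceil$, and let $F$ be convolution on $\mathbb Z$ with the weights $\ell^{-1}(1-|j|/\ell)_+$. Its Fourier multiplier at $\vartheta\in[-\pi,\pi]$ lies between $0$ and $\min\{1,\pi^2/(\ell\vartheta)^2\}$. Thus $G=(I-F)^q$ is a symmetric contraction.

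The samples of $g_n$ on the infinite grid have only frequencies $|\vartheta|\ge c\,\omega/n$, so $G$ changes them by a relative error $O(q^{-1/3})$. Let $\widetilde{\boldsymbol g}$ retain the samples in $[1/4,3/4]$. Then $G\widetilde{\boldsymbol g}$ is supported in $\{1,\dots,n\}$, and $\|G\widetilde{\boldsymbol g}-\boldsymbol g_n\|=o(\omega^{1/2})$.

The operator $I-F$ is a first difference composed with a filter of range and $\ell_1$ norm at most $\ell$. Also, (8) gives $n\|v^{(q)}\|^2\le t_2^{2q}\|\boldsymbol g_n\|^2$. Together with (9),
$$\|\boldsymbol v\|^2\le\boldsymbol g_n^\top\boldsymbol v=\widetilde{\boldsymbol g}^\top G\boldsymbol v+o(\omega)\le(\ell t_2/n)^q\|\boldsymbol g_n\|^2+o(\omega)=o(\omega),$$
because $\ell t_2/n=O(q^{-1/3})$. □

**Proof of Theorem 1**

*Upper bound.* Take any sequence of functions in $W^\beta(M)$ and work on $\Omega$. By Lemma 4 and (16) with $t=\omega$, both $H(\widehat t)$ and $\widehat t$ are $O(\omega)$. Shift the frequencies to $w_i'=(w_i^{2q}+\widehat t^{\,2q})^a$, and define
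$$\mu_n=\omega^{-1}\sum_ib_i^2\,u_{\widehat t}(w_i)\,\delta_{w_i'/\omega}.$$
By (15), $nA_n(\widehat\lambda_r)/\omega=|\mu_n|+o(1)$.

For fixed $t>0$, put $t^+=\{\widehat t^{\,2q}+(t\omega)^{2q}\}^a$, so that $t\omega\le t^+\le\widehat t+t\omega$. The identity
$$u_{\widehat t}(w_i)\,u_{t\omega}(w_i')=u_{t^+}(w_i),$$
together with (16) and Lemma 1, gives
$$\int u_t\,d\mu_n=\frac{H(t^+)}\omega\le\frac{H(t\omega)}\omega,\qquad\int s_t\,d\mu_n=\frac{H(\widehat t)-H(t^+)}\omega\le\gamma_qt+o(1).$$
Let $\mu$ be a weak subsequential limit on $[0,\infty]$. It satisfies the second condition in (6), and so has no mass at zero.

If $\beta=q$, Lemma 4 gives $t^{2q}\int u_t\,d\mu\le1$, and letting $t\to\infty$ gives the first condition. If $\beta<q$, use
$$\int_0^\infty u_t(w)\,t^{2\beta-1}dt=\frac{w^{2\beta}}{2\beta\,\mathrm{sinc}(\pi\beta/q)}. \tag{17}$$
Lemma 4 and Fatou's lemma then give $\int w^{2\beta}d\mu\le1$. In both cases there is no mass at infinity, so $|\mu|\le m(q,\beta)$.

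Outside $\Omega$, one has $nA_n\le2H(0)+2\|\boldsymbol\epsilon\|^2\le2nM+2\|\boldsymbol\epsilon\|^2$. By the Cauchy–Schwarz inequality, this contributes $o(1)$ to the expectation. The upper bound follows.

*Lower bound.* Let $\mu$ satisfy (6). Its mass is finite, since $1\le s_1(w)+w^{2\beta}$. Restrict it to a large compact subset of $(0,\infty)$, spread the mass at each $w$ smoothly over $[w,(1+\varepsilon)w]$, and multiply by $(1+\varepsilon)^{-2\beta}$. Finally, multiply the square root of the resulting density by a smooth cut-off supported where the density is positive.

This gives a smooth measure, of mass arbitrarily close to $|\mu|$, that satisfies (6) with strict inequality in the second condition. Lemma 6(i) with $h=0$ proves the lower bound.

*The constant for $\beta=q$.* A point mass $m$ at $\bar w$ satisfies the second condition in (6) exactly when
$$m\le\gamma_q\min_{t>0}\frac{t}{s_t(\bar w)}=\tau_q\bar w,\qquad\tau_q=\frac{(2q-1)^a}{\sin(\pi a)}. \tag{18}$$
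The minimum is attained where $u_t(\bar w)=a$.

Now let $\mu$ satisfy (6) and have mass $m$, and put $\bar w=m^{-a}$. Since $s_t$ is a decreasing convex function of $w^{2q}$, Jensen's inequality gives $\int s_t\,d\mu\ge m\,s_t(\bar w)$. Thus $m\le\tau_qm^{-a}$, and a point mass attains equality. Hence $m(q,q)=\tau_q^{2q/(2q+1)}$, which is the stated formula.

*The bounds for $\beta<q$.* Let $\mu_0$ have constant density $(2q-1)/\pi$ on $(0,w_0)$, where $w_0^{2\beta+1}=\pi(2\beta+1)/(2q-1)$. It satisfies (6), because $(2q-1)\pi^{-1}\int_0^\infty s_t=\gamma_qt$. Its mass is $P_\beta C_0(q,\beta)$.

Conversely, if $\mu$ satisfies (6) and has mass $m$, then $\int u_t\,d\mu\ge(m-\gamma_qt)_+$. Integration against $t^{2\beta-1}$ and (17) give
$$m^{2\beta+1}\le(2\beta+1)\gamma_q^{2\beta}/\mathrm{sinc}(\pi\beta/q).$$
This is the stated upper bound. □

**Proof of Theorem 2**

Define $\mu_0$ as above, also for $\beta=q$. Choose a smooth $\mu\le(1-\varepsilon)\mu_0$ with $|\mu|\ge(1-2\varepsilon)|\mu_0|$, and take $f=g_n$. For every $t>0$,
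$$\int s_tu_t\,d\mu\le(1-\varepsilon)\frac{2q-1}\pi\int_0^\infty s_tu_t=(1-\varepsilon)a\gamma_qt.$$
On $\Omega$, consider any sequence $t_n$ of solutions of (4). If $t_n/\omega\to t_0\in(0,\infty)$, then (11), (12) and Lemmas 1 and 5 give $\int s_{t_0}u_{t_0}d\mu=a\gamma_qt_0$, which is impossible. If $t_n/\omega\to0$, then $B(t_n)/\omega\to|\mu|$. If $t_n/\omega\to\infty$, then $V(t_n)/\omega\to\infty$.

Since $H=O(\omega)$ and $T\le CV$, equation (13) gives $\liminf nA_n/\omega\ge|\mu|$ in both remaining cases. Let $\varepsilon\to0$. □

**Proof of Theorem 3**

The function $\{a+(1-a)x\}^3/x^{1-a}$ increases for $x\ge1$, equals 1 at $x=1$ and exceeds 2 at $x=2$. Hence $r$ is well defined.

The expression in brackets in (7), as a function of its argument, decreases strictly on $[1,r]$ from the value $a$. Thus $\kappa_q>2q$. With $y=a/\{a+(1-a)r\}$, the inequality $r^{1-a}\le a+(1-a)r$ gives $(1-a)r^a\ge1-y$. Therefore
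$$1/\kappa_q\ge y^2+a(1-y)\ge a-a^2/4,$$
which implies $\kappa_q\le2q+2/7$.

Put $\theta=\kappa_qar^a$ and $\psi(x)=x/\{r-(r-1)x\}$. The function $\kappa_q\psi(x)^2+\theta(1-x)$ is convex on $[0,1]$. By the definitions of $\kappa_q$ and $r$, it has value 1 and derivative 0 at $x=a$. It is therefore at least 1 everywhere, and $x=0$ shows that $\theta\ge1$. For $t'=r^{-a}t$ one has $u_t=\psi(u_{t'})$, so
$$\kappa_qu_t^2+\theta s_{t'}\ge1,\qquad u_{t'}\le2u_t. \tag{19}$$

It is shown next that, at every frequency and for $t_0\le t$,
$$u_{t_0}\le\kappa_qu_t^2+\theta\,(u_{t_0}-u_{t'}+s_{t_0}u_{t_0}/a). \tag{20}$$
If $u_{t_0}\ge a(1-1/\theta)$, the first inequality in (19) bounds the right side below by
$$1-\theta s_{t_0}(1-u_{t_0}/a)\ge1-s_{t_0}.$$
Otherwise $s_{t_0}/a>1/a-1+1/\theta$. Since $u_{t'}\le2u_{t_0}$, the right side is then at least $\theta u_{t_0}(1/a-2+1/\theta)\ge u_{t_0}$. This proves (20).

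Work on $\Omega$, and take any sequence with $\widehat t\le t\le\lambda_n^{-a}=o(k)$. Put $E=H(\widehat t)+t+L^2$. Multiply (20), with $t_0=\widehat t$, by $b_i^2$ and sum over $i$. Using $H(t')\le2H(\widehat t)$, (15), (16) and Lemma 1,
$$\begin{aligned}
H(\widehat t)&\le\kappa_qB(t)+\theta\big[H(\widehat t)-H(t')+\{H(\widehat t)-B(\widehat t)\}/a\big]\\
&\le\kappa_qB(t)+\theta\{\gamma_q(t'-\widehat t)+\gamma_q\widehat t\,\}+o(E)\\
&=\kappa_q\{B(t)+V(t)\}+o(E).
\end{aligned}$$
Since $t\le CV(t)$, (15) gives $nA_n(\widehat\lambda_r)\le\{\kappa_q+o(1)\}\{B(t)+V(t)\}+o(L^2)$. This proves the theorem. □

**Proof of Theorem 4**

The upper bound is Theorem 1 with $q=\beta$. For the lower bound, note first that $\tau_q$ increases with $q$. Indeed,
$$\frac{d}{da}\log\tau_q=\log\frac{1-a}a-\frac1{1-a}-\pi\cot(\pi a)<0,$$
because $\log\{(1-a)/a\}\le1/a-2\le\pi\cot(\pi a)$ on $(0,1/2]$.

Smooth the extremal point mass for order $\beta$, located at $\bar w$, as in the proof of Theorem 1. The resulting $\mu$ is supported in $[\bar w,(1+\varepsilon)\bar w]$. Its mass is less than, but arbitrarily close to, $\tau_\beta\bar w=m(\beta,\beta)$. By (18), it satisfies the condition of Lemma 6(i) for every $q\ge\beta$. Take
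$$f(x)=x^{\beta-1}+g_n(x),$$
which lies in $W^\beta(M)$. The intersection of the events $\Omega$ for all $q\le Q_n$ has probability tending to one. On it, consider any sequence of orders. After passing to a subsequence, the order is constant or tends to infinity.

If $q\ge\beta$, the polynomial does not contribute to $H$, and Lemma 6 gives $\liminf nA_{n,q}(\widehat\lambda_{r,q})/\omega\ge|\mu|$.

If $q<\beta$, then $f$ converges uniformly to a continuous function that is not a polynomial of degree less than $q$. So Lemma 3 applies, and (8) with Taylor's formula gives $H(1)\ge cn$. Since $u_t\ge\min(1,t^{-2q})u_1$,
$$H(t)\ge cn\min(1,t^{-2q}).$$
If $\widehat t=O(\omega)$, this implies $H(\widehat t)/\omega\to\infty$. If $\widehat t/\omega\to\infty$, then $V(\widehat t)/\omega\to\infty$. In both cases (15) gives $nA_{n,q}(\widehat\lambda_{r,q})/\omega\to\infty$. This proves the lower bound. □

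**Proof of Theorem 5**

Take $\mu$ as in the preceding proof, but now let $\omega=n^{1/(2\beta+1)}L$. Define $f=\sum_jg_{n_j}$ for a rapidly increasing sequence $n_j\ge2^j$. The functions $g_n$ are band-limited and tend to zero uniformly. Hence the $n_j$ can be chosen inductively so that
$$\sum_{i>j}\sup|g_{n_i}|\le n_j^{-1/2},\qquad\Big\|\sum_{i<j}g_{n_i}^{(q)}\Big\|\le(\log n_j)^q\quad\text{for all }q\ge1.$$
Then $f$ is continuous. For $0\le s<\beta$, the squared $W^s$ norm of $g_n$ is $O(\omega^{2s+1}/n)$, which decays like a power of $n$. Thus $f\in W^s[0,1]$.

At $n=n_j$, put $h=f-g_n$. By (8) and (10), for fixed $t>0$ and uniformly in $\beta\le q\le Q_n$,
$$H_h(t\omega/q)\le2+Cn\{qL/(t\omega)\}^{2q}=o(\omega).$$
Indeed, the last term is $O(\omega/L)$ for $q=\beta$ and $o(1)$ for $q>\beta$. So Lemma 6 applies to all orders $q\ge\beta$.

At order $\beta$, $H(\omega)/\omega$ has a positive limit, so $f$ is not a polynomial of degree less than $\beta$. The argument for $q<\beta$ in the preceding proof therefore applies as well. With probability tending to one along $n_j$,
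$$\min_{q\le Q_n}nA_{n,q}(\widehat\lambda_{r,q})\ge\{|\mu|-o(1)\}\,\omega .$$

Finally, let $q=\beta$. Choose $t'$ with $u_{t'}(\bar w)=a$, and put $t=r^at'$ and $\lambda_n^*=(t\omega)^{-2\beta}$. Then $\lambda_n^*k^{2\beta}\to\infty$, and $\lambda_n^*<\widehat\lambda_{r,\beta}$ eventually on $\Omega$, by Lemma 6(i). By Lemmas 1 and 5 and $B_h\le H_h$,
$$n\bar A_{n,\beta}(\lambda_n^*)/\omega\to\int u_t^2\,d\mu+a\gamma_\beta t .$$
For the point mass $m=\tau_\beta\bar w$ at $\bar w$, equation (18) gives $\gamma_\beta t'=m(1-a)$. The right side then equals $m/\kappa_\beta$, by (7). Taking $\mu$ sufficiently close to this point mass proves the theorem. □
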